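# Missed-Support Control with Many Support Options: Nearly Matching Bounds under a Per-Round Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiyani, Noorani, Pappas and Hassani showed that an AI agent with one support mechanism can control its missed-support error up to a slack of order $(\mu N)^{-1/2}$. Here $\mu$ is the exploration rate and $N$ counts the rounds on which support would help. We study how far this guarantee extends when there are $K$ support options and at most $r$ can be consulted in any round.

The answer is governed by one explicit function $\Phi=\Phi_{K,r}(\mu N)$. For a fixed target error and small enough $\mu$, no algorithm can track the target more accurately than order $\Phi/\sqrt{\log(e/\Phi)}$, even on i.i.d. streams where the target is attainable. Conversely, an online algorithm tuned to $\mu N$ has slack $O(\Phi)$ on every stream fixed in advance, apart from a shortfall that it would incur even if it always sought support.

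For $r\sim\rho K$ with $0<\rho<1$, we obtain the exact exponential scale of $\mu N$ at which the square-root rate fails. If $\rho\ge\rho^\star\approx0.640$, that rate lasts until the slack reaches its infinite-data floor. Below $\rho^\star$, a slower phase intervenes.

## 1 Introduction

An AI agent rarely has a single source of help. A diagnostic assistant can turn to many specialists, and a coding agent to many tools, but only a few can be tried on any one task. If those few fail, the agent does not learn whether another would have succeeded.

Kiyani et al. [1] measure an agent's reliability by its *missed-support error*: among the rounds on which support would have helped, the fraction on which the agent went without it. Their algorithm, SOS, controls this error for one support mechanism, and they leave multiple options to future work. We ask:

> *How many support options must an agent be able to consult on one task in order to keep track of the help it is missing?*

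Two obstacles appear once there is more than one option.

**Identification.** With one option, an exploratory call reveals whether the round belongs in the denominator of the error. With many, the denominator counts a union of $K$ events, of which only $r$ are seen together. Streams with different denominators can then produce identically distributed feedback.

**Noise.** Part of the union can be inferred from the overlaps among the consulted options. This requires large weights of both signs, so a more accurate inference needs more exploration.

We determine the combined effect of the two obstacles for all $K$, $r$ and sample sizes, up to the square root of a logarithm.

**1. A lower bound.** In Section 3 we define an explicit function $\Phi$ and construct two i.i.d. streams on which the target is attainable. Any algorithm with exploration budget $\mu$ errs from the target on one of them by order $\Phi/\sqrt{\log(e/\Phi)}$, provided this exceeds the sampling noise $N^{-1/2}$. The algorithm may choose its options adaptively and may know both distributions.

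**2. A nearly matching online algorithm.** In Section 4 we replace the importance weight of SOS by a signed polynomial weight. On streams fixed in advance, and with suitable tuning, the slack is $O(\Phi)$ plus the shortfall of always seeking support.

**3. The range of the square-root rate.** In Section 5 we evaluate $\Phi$. If $r<K$ and $r\le\max\{\sqrt K,K/\log N\}$, error control can force a constant support rate where the optimal rate is arbitrarily small. For $r$ proportional to $K$, we find the exact exponents and the threshold $\rho^\star$.

## 2 Related Works

**Online error control.** Our threshold update follows [1] and its predecessor on verification [2], which build on adaptive conformal inference [3]. Srinivas [4] proves efficiency lower bounds for online conformal prediction. Anthony and Salehzadeh Nobari [5] prove lower bounds for recall audits. In these works, one observation reveals the relevant label of an instance.

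**Estimating a union.** Two limiting cases of our estimation problem are classical. With unlimited data it is approximate inclusion–exclusion, where the $\sqrt K$ threshold is due to Linial and Nisan [6]; see also [7, 8]. With unboundedly many options, each hidden independently, it is lossy population recovery. There Polyanskiy, Suresh and Wu [9] found the optimal exponent and its transition at one half.

A recent paper [10] studies minimax estimation of pass@$N$ from fewer, conditionally independent, attempts. In our notation, its degree-$d$ construction has bias $O(e^{-d^2/K})$ and coefficients $O(e^{2d^2/r})$. Balancing these already gives the coarse scale in our Theorem 5.1.

We do not claim these scales as new. Our contribution is a single formula for finite $K$, $r$ and sample size that is sharp in the exponent and allows arbitrary dependence among options, together with its consequences for online control.

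**Techniques.** The duality between linear estimators and two-point lower bounds is developed in [11, 12]. Wu and Yang [13] use discrete Chebyshev polynomials and an $\ell_2$ relaxation for the distinct elements problem. Williamson [14] uses these polynomials to compare marginals of symmetric distributions up to polynomial factors in the dimension. Our main technical step is a smoothing argument that turns the $\ell_2$ optimizer into two probability distributions with no such loss.

## 3 Fundamentals of Multi-Option Support

Fix integers $1\le r\le K$ and a target $\alpha\in(0,1)$. Logarithms are natural. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**Value of support.** Round $t$ has a hidden set $S_t\subseteq[K]$, consisting of the options that would materially improve the agent's unsupported output. Let $G_t=\mathbf 1\{S_t\ne\emptyset\}$. The algorithm sees a score $s_t\in[0,1]$ and consults at most $r$ options, possibly one after another. For each, it learns whether the option lies in $S_t$. Let $Z_t$ indicate that some consulted option does.

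**Error of missed support.** With $N_g=\sum_{t\le T}G_t$, define
$$
\widehat{\mathrm{MSE}}=\frac{1}{N_g}\sum_{t\le T}(G_t-Z_t),
$$
and set it to zero if $N_g=0$. For $K=1$ this is the error in [1].

**Cost of support.** The support rate is the fraction of rounds on which any option is consulted.

**The governing function.** For integers $m\ge1$ and $j\ge0$, let
$$
w_j^m=\binom{2m}{m+j}\Big/\binom{2m}{m},\qquad
p_j^m=w_j^m-w_{j+1}^m=\frac{2j+1}{m+j+1}\,w_j^m .
$$
Thus $p^m$ is a probability distribution on $\{0,\dots,m\}$ with tail $w^m$. For real $n\ge1$, define
$$
\boxed{\ \Phi(n)^2=\sum_{j=0}^K\frac{(p_j^K)^2}{p_j^K+n\,p_j^r},\qquad
\Gamma(n)=\max\left\{\frac1{\sqrt n},\ \frac{\Phi(n)}{\sqrt{\log(e/\Phi(n))}}\right\}.\ }
$$
The function $\Phi$ is decreasing and less than $1$. Cauchy–Schwarz gives $\Phi(n)^2\ge1/(1+n)$, with equality when $r=K$. As $n\to\infty$, $\Phi(n)^2$ tends to the floor $w_{r+1}^K$.

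**Theorem 3.1 (lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\mu\in(0,1]$, $\mu N\ge1$ and $T\ge4N$. Put*
$$
\varepsilon=c\,\alpha(1-\alpha)\,\Gamma(\mu N),
$$
*and suppose $\varepsilon\ge10/\sqrt N$. Then there are two i.i.d. streams $P_0,P_1$, with scores in $\{0,1\}$ and $\mathbb E N_g\in[N,2N]$, such that:*

*(a) On both streams, always consulting any one fixed option has population error at most $\alpha/3$.*

*(b) On $P_0$, consulting one option exactly when $s_t=1$ has population error $\alpha$. Its support rate $(1-\alpha)N/T$ is optimal.*

*Say that an algorithm has exploration budget $\mu$ if, with $P_0$-probability at least $0.99$, it seeks support on at most $\mu T$ rounds of score $0$. Every such algorithm satisfies*
$$
P_1(\widehat{\mathrm{MSE}}\ge\alpha+\varepsilon)+P_0(\widehat{\mathrm{MSE}}\le\alpha-\varepsilon)\ge0.9. \tag{1}
$$
*If also $\mu\le\varepsilon/10$, then*
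$$
P_1(\widehat{\mathrm{MSE}}\ge\alpha+\varepsilon)\ge0.8. \tag{2}
$$

Inequality (1) says that the algorithm either misses too much help or obtains more than the target requires. Some such alternative is necessary, since by (a) always seeking support gives one-sided control. Inequality (2) removes the alternative when the budget is small.

Taking $\mu=1$ places no restriction on the algorithm. The condition $\varepsilon\ge10/\sqrt N$ holds automatically once $\mu$ is below a constant depending only on $\alpha$.

## 4 Online Algorithm and Guarantees

The count $\sum_t Z_t$ is observed, so only $N_g$ has to be estimated. We estimate it from *audits*, each of which consults $r$ uniformly random options.

Write $[u]_i=u(u-1)\cdots(u-i+1)$. The discrete Chebyshev polynomials are
$$
Q_j^m(u)=\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}{i}\frac{[u]_i}{[m]_i},\qquad 0\le j\le m .
$$
For a tuning parameter $n\ge1$, set
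$$
\omega_j=\frac{p_j^K}{p_j^K+n\,p_j^r},\qquad
q(k)=\frac1{1-\Phi(n)^2}\sum_{j=0}^r(1-\omega_j)\,p_j^K\,Q_j^r(k). \tag{3}
$$
An audit that finds $k$ helpful options counts as $1-q(k)$ beneficial rounds. When $r=K$, this is $\mathbf 1\{k\ge1\}$.

> **Algorithm 1 (support-seeking with polynomial audits).**
> Choose $\mu\in(0,1-\alpha]$, $\eta>0$, $n\ge1$ and $\lambda_1\in[0,1]$. On round $t$:
>
> 1. Receive a score $s_t$ and a recommended list $R_t$ of at most $r$ options. Draw $e_t\sim\mathrm{Bernoulli}(\mu)$.
> 2. If $e_t=1$, consult every option in a uniformly random $r$-subset $U_t$. Set $\widehat G_t=\bigl(1-q(|U_t\cap S_t|)\bigr)/\mu$.
> 3. If $e_t=0$, set $\widehat G_t=0$, and consult $R_t$ if $s_t\ge\lambda_t$.
> 4. Update $\lambda_{t+1}=\lambda_t+\eta\bigl(Z_t-(1-\alpha)\widehat G_t\bigr)$.

When $r<K$, the target may be out of reach. For example, if a single uniformly random option helps, no algorithm finds it with probability above $r/K$. To account for this, let $\overline Z_t$ be the value that $Z_t$ would take if the test $s_t\ge\lambda_t$ passed. Define the *shortfall*
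$$
D=\max_{0\le v\le T}\ \sum_{t=v+1}^T\bigl[(1-\alpha)G_t-\overline Z_t\bigr].
$$
It is zero when $r=K$ and $R_t=[K]$, which includes the setting of [1].

**Theorem 4.1 (upper bound).** *Fix any sets $S_1,\dots,S_T$ in advance, with $N_g\ge1$. Scores and lists may depend on the history. For $\delta\in(0,1)$, put $\zeta=\log(3/\delta)$ and*
$$
\Delta=2\Phi(n)\left(1+2\sqrt{\frac{n\zeta}{\mu N_g}}+\frac{2\zeta\sqrt n}{\mu N_g}\right).
$$
*With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
-\frac{1+1/\eta}{N_g}-2\Delta\ \le\ \widehat{\mathrm{MSE}}-\alpha\ \le\ \frac{1+1/\eta+D}{N_g}+\Delta .
$$

The guarantee holds for every $n$. If $n$ is within a constant factor of $\mu N_g\ge1$, then $\Delta=O(\zeta\,\Phi(\mu N_g))$. For $r=K$, letting $n\to\infty$ recovers the form of Theorem 4.1 of [1].

The next statement confirms that the algorithm belongs to the class covered by the lower bound.

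**Proposition 4.2.** *Let $\mu\le\min\{1/2,1-\alpha\}$, and let $P_0,P_1$ be the streams of Theorem 3.1 for budget $2\mu$. Run Algorithm 1 with $n=\mu N$, $\lambda_1=1$ and $1/\eta=C_0\Phi(n)N$, where $C_0$ is a large absolute constant. If $\mu N\ge C_0$, the algorithm has exploration budget $2\mu$. On each stream, it satisfies $|\widehat{\mathrm{MSE}}-\alpha|\le C\Phi(\mu N)/\alpha$ with probability at least $0.99$.*

Since $\Phi(2n)\ge\Phi(n)/\sqrt2$, the upper and lower bounds differ by a factor $O_\alpha\bigl(\sqrt{\log(e/\Phi)}\bigr)$, uniformly in $K$ and $r$.

## 5 Regimes of Error Control

### 5.1 When the slack vanishes

**Theorem 5.1.** *Let $r<K$, $n\ge1$ and $\Lambda=\frac rK\min\{r,\log n\}$. Then*
$$
\tfrac12e^{-16\Lambda-8}\le\Phi(n)^2\le2e^{-\Lambda/8}.
$$

So for $r<K$, $\Phi$ vanishes exactly when $r$ outgrows both $\sqrt K$ and $K/\log n$. Below these scales, even one-sided control is expensive.

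**Corollary 5.2.** *For each $\alpha$ there is $c_\alpha>0$ such that the following holds. Let $N$ be large enough in terms of $\alpha$, let $T\ge4N$, and suppose $r<K$ and $r\le\max\{\sqrt K,K/\log N\}$. Then there are i.i.d. streams satisfying (a) and (b) of Theorem 3.1 such that every algorithm with $P_1(\widehat{\mathrm{MSE}}\le\alpha+c_\alpha)\ge1/2$ has expected support rate at least $c_\alpha$ on $P_0$.*

The optimal support rate on $P_0$ is $(1-\alpha)N/T$, so the ratio of the two rates is unbounded.

### 5.2 When the square-root rate survives

For $\rho\in(0,1)$, define
$$
\psi(x)=(1+x)\log(1+x)+(1-x)\log(1-x),\qquad \ell(x)=\rho\,\psi(x/\rho)-\psi(x),
$$
on $[0,1]$ and $[0,\rho]$ respectively. Both are strictly increasing. For $\tau\ge0$, let
$$
\xi=\max\{x\in[0,\rho]:\ell(x)\le\psi(x)\},\qquad x_\tau=\max\{x\in[0,\rho]:\ell(x)\le\tau\}.
$$

**Theorem 5.3.** *Let $K\to\infty$ with $r/K\to\rho\in(0,1)$ and $(\log n)/K\to\tau\in[0,\infty)$.*

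*(i) If $\tau<\psi(\xi)$, then $\Phi(n)=\Theta(n^{-1/2})$, with constants depending on $\rho$ and $\tau$.*

*(ii) If $\tau>\psi(\xi)$, then $\Phi(n)=\exp\bigl(-\tfrac K2\psi(x_\tau)+o(K)\bigr)$, and $\psi(x_\tau)<\tau$.*

*(iii) If $\rho\le1/2$, $\tau=0$ and $n\to\infty$, then $\Phi(n)=n^{-\rho/(2(1-\rho))+o(1)}$.*

*Moreover, $\xi=0$ exactly when $\rho\le1/2$. Also $\xi=\rho$ exactly when $\rho\ge\rho^\star$, where $\rho^\star\approx0.640$ is the positive solution of $\psi(\rho)=\rho\log2$.*

The same estimates hold for $\Gamma$, so they describe both of our bounds. Part (iii) agrees with the exponent in [9]. In part (ii), the exponent reaches that of the floor once $\tau\ge\ell(\rho)$. The phases are as follows.

| Fraction consulted | Square-root rate | Slower rate | Floor |
|---|---|---|---|
| $\rho\le1/2$ | no $\tau>0$ | $0<\tau<\ell(\rho)$ | $\tau>\ell(\rho)$ |
| $1/2<\rho<\rho^\star$ | $\tau<\psi(\xi)$ | $\psi(\xi)<\tau<\ell(\rho)$ | $\tau>\ell(\rho)$ |
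| $\rho^\star\le\rho<1$ | $\tau<\psi(\rho)$ | absent | $\tau>\psi(\rho)$ |

> **Takeaway.** With one support option, more exploration always reduces the slack toward zero. With many options and a hard cap, the number consulted together determines both how fast the slack falls and where it stops.

## 6 Limitations and Future Work

A factor $\sqrt{\log(e/\Phi)}$ remains between our bounds outside the square-root regime. The cap must hold on every round, since occasional audits of all $K$ options would give an unbiased estimate of $N_g$. The upper bound assumes that the helpful sets do not react to the algorithm, and its best tuning needs the order of $N_g$. It does not bound the support rate on general streams, and we do not study how to learn good lists $R_t$.

## References

[1] S. Kiyani, S. Noorani, G. Pappas, H. Hassani. Strategic decision support for AI agents. arXiv:2606.12587, 2026.

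[2] S. Kiyani, S. Noorani, G. Pappas, H. Hassani. When to trust the cheap check: Weak and strong verification for reasoning. arXiv:2602.17633, 2026.

[3] I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. NeurIPS, 2021.

[4] V. Srinivas. Online conformal prediction with efficiency guarantees. arXiv:2507.02496, 2025.

[5] M. Anthony, K. Salehzadeh Nobari. Finite-sample coverage audits for high-recall candidate generation. arXiv:2607.21480, 2026.

[6] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10, 1990.

[7] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica* 16, 1996.

[8] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. FOCS, 1999.

[9] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

[10] Statistical limits and adaptive estimation of pass@$N$. arXiv:2612.08876, 2026.

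[11] D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics* 19, 1991.

[12] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[13] Y. Wu, P. Yang. Sample complexity of the distinct elements problem. *Mathematical Statistics and Learning* 1, 2018.

[14] C. Williamson. Sharp indistinguishability bounds from non-uniform approximations. arXiv:2103.07842, 2021.

[15] R. Koekoek, P. Lesky, R. Swarttouw. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

[16] D. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.

## A Proofs

### A.1 Preliminaries

Inner products and norms use counting measure, and $\delta_u$ is the point mass at $u$.

**Orthogonality and recurrence.** The $Q_j^m$ are the Hahn polynomials with both parameters zero. By [15, §9.5], they satisfy $Q_j^m(0)=1$ and, on $u\in\{0,\dots,m\}$,
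$$
\langle Q_i^m,Q_j^m\rangle=\frac{\mathbf 1\{i=j\}}{p_j^m},\qquad
-uQ_j^m=A_j(Q_{j+1}^m-Q_j^m)+B_j(Q_{j-1}^m-Q_j^m), \tag{4}
$$
where
$$
A_j=\frac{(j+1)(m-j)}{2(2j+1)},\qquad B_j=\frac{j(m+j+1)}{2(2j+1)}.
$$
Terms multiplied by $A_m=0$ or $B_0=0$ are omitted. Put $y_j=j(j+1)$. Direct substitution gives
$$
A_j+B_j=\frac m2,\qquad 2(j+1)A_j-2jB_j=m-y_j,\qquad p_j^mA_j=p_{j+1}^mB_{j+1}. \tag{5}
$$

**The audit operator.** For a function $\phi$ on $\{0,\dots,r\}$, let $(H\phi)(u)=\mathbb E\,\phi(k)$, where $k$ is the number of helpful options found by an audit when $u$ of the $K$ options help. Then $H^\top$ maps the law of $u$ to the law of $k$. Since $\mathbb E[k]_i/[r]_i=[u]_i/[K]_i$, we have
$$
HQ_j^r=Q_j^K\qquad(j\le r). \tag{6}
$$

For a sequence $b=(b_0,\dots,b_K)$ and $m\in\{r,K\}$, define $f_b^m=\sum_{j\le m}b_jp_j^mQ_j^m$. It is the unique function with $\langle f_b^m,Q_j^m\rangle=b_j$ for all $j\le m$. By (4) and (6),
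$$
\sum_uf_b^m(u)=b_0,\quad f_b^m(0)=\sum_jp_j^mb_j,\quad \|f_b^m\|_2^2=\sum_jp_j^mb_j^2,\quad H^\top f_b^K=f_b^r. \tag{7}
$$
The recurrence in (4) also gives
$$
\sum_uu^2f_b^m(u)^2=\sum_{j\le m}p_j^m\bigl[A_j(b_{j+1}-b_j)+B_j(b_{j-1}-b_j)\bigr]^2. \tag{8}
$$

**Tail bounds.** For $j\le m$,
$$
w_j^m=\prod_{i<j}\Bigl(1-\frac{2i+1}{m+i+1}\Bigr)=\exp\Bigl(-\sum_{i<j}2\operatorname{artanh}\frac{i+1/2}{m+1/2}\Bigr). \tag{9}
$$
This implies
$$
e^{-2j^2/m}\le w_j^m\le e^{-j^2/(2m)}. \tag{10}
$$
The upper bound follows from the product, since $m+i+1\le2m$. For the lower bound, $\psi'=2\operatorname{artanh}$ is convex on $[0,1)$, so the sum in (9) is at most $(m+\frac12)\psi\bigl(j/(m+\frac12)\bigr)$. Finally, $\psi(x)=\sum_{i\ge1}x^{2i}/(i(2i-1))\le(2\log2)x^2$.

### A.2 Proof of Theorem 3.1

We first construct two laws for the number of helpful options. They differ in the probability that none helps, but audits can barely tell them apart. We then place these laws on the rounds of score $0$.

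**Lemma A.1.** *There is an absolute $c_0>0$ such that, for all $r\le K$ and $n\ge1$, there are distributions $\nu_0,\nu_1$ on $\{0,\dots,K\}$ with*
$$
\nu_0(K),\nu_1(K)\ge\tfrac34,\qquad \nu_0(0)-\nu_1(0)=c_0\Gamma(n),\qquad \chi^2(H^\top\nu_0\,\|\,H^\top\nu_1)\le\frac1{200n}.
$$

*Proof.* Write $\Phi=\Phi(n)$, $\Gamma=\Gamma(n)$ and $L=\log(e/\Phi)\ge1$. It suffices to find a function $f$ and a nonnegative measure $\sigma$ of mass at most $1$ with
$$
\sum_uf(u)=0,\qquad f(0)\ge c\Gamma,\qquad \|f\|_1\le C,\qquad \sum_k\frac{(H^\top f)(k)^2}{(H^\top\sigma)(k)}\le\frac Cn, \tag{11}
$$
where $0/0=0$. Indeed, put $a=c_0\Gamma/f(0)\le c_0/c$ and
$$
\nu_0=\sigma/8+af^++z\delta_K,\qquad \nu_1=\sigma/8+af^-+z\delta_K .
$$
The positive and negative parts $f^\pm$ have equal mass, so one value of $z$ normalizes both. For small $c_0$ we have $z\ge3/4$, and the divergence is at most $8a^2C/n\le1/(200n)$.

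If $\Gamma\le\sqrt{2/n}$, then (11) holds with $f=n^{-1/2}(\delta_0-\delta_K)$ and $\sigma=(\delta_0+\delta_K)/2$. So assume $\Gamma>\sqrt{2/n}$. Then $\Gamma=\Phi/\sqrt L$ and $\Phi^2>2/n$.

The ratio $p_{j+1}^m/p_j^m=\frac{2j+3}{2j+1}\cdot\frac{m-j}{m+j+2}$ increases with $m$. Hence the sequence $\omega_j$ in (3) is nondecreasing. It also satisfies
$$
\omega_0\le\frac1n\le\frac{\Phi^2}2,\qquad (p_j^K+np_j^r)\,\omega_j^2=p_j^K\omega_j,\qquad \sum_jp_j^K\omega_j=\Phi^2. \tag{12}
$$

We now smooth this sequence. Fix a nondecreasing, twice continuously differentiable function $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$. Define
$$
F(y)=\sum_{i=1}^K(\omega_i-\omega_{i-1})\,\varphi\Bigl(\frac{y-y_{i-1}}K\Bigr),\qquad b_j=F(y_j).
$$
Then $b_0=0$. For $y\le y_j$, only the terms with $i\le j$ contribute, so
$$
0\le F(y)\le\omega_j,\qquad |F'(y)|\le C\omega_j/K,\qquad |F''(y)|\le C\omega_j/K^2. \tag{13}
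$$

*Claim 1.* $f_b^K(0)\ge\Phi^2/4$.

*Proof of Claim 1.* Fix $1\le i\le K$, and let $J$ be the first index with $y_J-y_{i-1}\ge K/4$. Since $y_K-y_{K-1}=2K$, we have $i\le J\le K$. By (9) and the minimality of $J$,
$$
\frac{w_J^K}{w_i^K}\ge1-\sum_{j=i}^{J-1}\frac{3j}K=1-\frac{3(y_{J-1}-y_{i-1})}{2K}\ge\frac12 .
$$
Thus $\sum_jp_j^K\varphi((y_j-y_{i-1})/K)\ge w_J^K\ge w_i^K/2$. Summing over $i$ and using (12),
$$
f_b^K(0)\ge\frac12\sum_{i=1}^K(\omega_i-\omega_{i-1})w_i^K=\frac{\Phi^2-\omega_0}2\ge\frac{\Phi^2}4 .\qquad\diamond
$$

*Claim 2.*
$$
\sum_u(L+u)^2f_b^K(u)^2+n\sum_k(L+k)^2f_b^r(k)^2\le CL^2\Phi^2 .
$$

*Proof of Claim 2.* By (7), (12) and (13), $\|f_b^K\|_2^2+n\|f_b^r\|_2^2\le\Phi^2$. It remains to bound the sums weighted by $u^2$ and $k^2$.

Fix $m\in\{r,K\}$ and expand $F$ to first order around $y_j$. We have $y_{j+1}-y_j=2(j+1)$ and $y_j-y_{j-1}=2j$. By (5), the linear terms in the bracket of (8) sum to $(m-y_j)F'(y_j)$. Bounding this and the remainders by (13), and using $B_j\le K/2$, gives
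$$
\bigl|A_j(b_{j+1}-b_j)+B_j(b_{j-1}-b_j)\bigr|\le C\omega_j\Bigl(1+\frac{y_j}K\Bigr)+CA_j\,\omega_{j+1}\frac{y_{j+1}}{K^2}.
$$
The last term is absent for $j=m$. For $j<m$, (5) gives $p_j^mA_j^2=p_{j+1}^mB_{j+1}A_j\le K^2p_{j+1}^m/4$. Substituting in (8) and shifting the index,
$$
\sum_uu^2f_b^m(u)^2\le C\sum_jp_j^m\omega_j^2(1+y_j/K)^2 .
$$
Add the case $m=K$ to $n$ times the case $m=r$. By (12), the total is at most
$$
C\sum_jp_j^K\omega_j(1+y_j/K)^2. \tag{14}
$$

Let $Y=y_j/K$ with $j\sim p^K$. Since $y_j\le2j^2$, (10) gives $\Pr(Y\ge x)\le e^{-x/4}$. The part of (14) with $Y\le16L$ is at most $CL^2\Phi^2$ by (12). Since $\omega_j\le1$, Cauchy–Schwarz bounds the rest by
$$
C\sqrt{\mathbb E(1+Y)^4}\,\sqrt{\Pr(Y>16L)}\le Ce^{-2L}\le C\Phi^2.\qquad\diamond
$$

Set $f=f_b^K/(\Phi\sqrt L)$. It sums to $b_0=0$, and Claim 1 gives $f(0)\ge\Gamma/4$. Since $\sum_{u\ge0}(L+u)^{-2}\le2/L$, Claim 2 and Cauchy–Schwarz give $\|f\|_1\le C$.

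Finally, let
$$
\sigma=\int_0^1\mathrm{Bin}(K,\theta)\,\kappa(\theta)\,d\theta,\qquad \kappa(\theta)=\frac{rL}{(L+r\theta)^2}.
$$
Its mass is $r/(L+r)\le1$. An audit turns $\mathrm{Bin}(K,\theta)$ into $\mathrm{Bin}(r,\theta)$. Therefore $(H^\top\sigma)(k)=\mathbb E\,\kappa(V)/(r+1)$, where $V\sim\mathrm{Beta}(k+1,r-k+1)$. As $\kappa$ is convex, Jensen's inequality gives
$$
(H^\top\sigma)(k)\ge\frac1{r+1}\,\kappa\Bigl(\frac{k+1}{r+2}\Bigr)\ge\frac{L}{8(L+k)^2}.
$$
Since $H^\top f=f_b^r/(\Phi\sqrt L)$, Claim 2 now gives the last condition in (11). $\square$

**The streams.** Apply Lemma A.1 with $n=\mu N$. Put
$$
\gamma=c_0\Gamma(n),\qquad \varepsilon=\alpha(1-\alpha)\gamma/8,\qquad m_0=1-\nu_0(0).
$$
Then $\gamma\le1/4$ and $m_0\ge3/4$. Define $h$ and $\pi$ by
$$
h=(1-\alpha)N/T,\qquad (1-h)\pi m_0=\alpha N/T .
$$
Since $T\ge4N$, we have $h\le1/4$ and $\pi\le2N/T\le1/2$.

Under $P_i$, each round is drawn independently as follows.

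- With probability $h$, the score is $1$ and $S_t=[K]$.
- Otherwise the score is $0$. Its set $S_t$ is uniformly random given its size, which has law $(1-\pi)\delta_0+\pi\nu_i$.

The input reveals only the score, and a call reveals only whether the option helps. We have
$$
\mathbb E_0N_g=N,\qquad \mathbb E_1N_g=N(1+\alpha\gamma/m_0)\in[N(1+\alpha\gamma),\,2N].
$$

On either stream, $\Pr(\emptyset\ne S_t\ne[K])\le(1-h)\pi/4\le\alpha N/(3T)$, which proves (a). On $P_0$, the rounds of score $1$ carry exactly a $1-\alpha$ share of the beneficial mass. Any policy with population error at most $\alpha$ obtains help with probability at least $h$, and so seeks support with probability at least $h$. This proves (b).

**Indistinguishability.** On a round of score $0$, the $K$ benefit indicators are exchangeable and independent of the past. The successive answers from distinct, adaptively chosen options therefore have the same law as those from options $1,2,\dots,r$. Given their sum $k$, these $r$ answers are uniformly arranged. The sum has law $(1-\pi)\delta_0+\pi H^\top\nu_i$.

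Stop the algorithm if it is about to seek support on more than $\mu T$ rounds of score $0$. The stopped run can be simulated from $\lfloor\mu T\rfloor$ independent copies of $k$, by a procedure that does not depend on $i$. By data processing, convexity and $\mathrm{KL}\le\chi^2$, the divergence between the two stopped runs is at most $\mu T\pi/(200n)\le0.01$. By Pinsker's inequality, their total variation distance is at most $0.071$.

Let
$$
Z=\sum_tZ_t,\qquad z^*=(1-\alpha)N(1+\alpha\gamma/2)=(1-\alpha)N+4\varepsilon N .
$$
Let $E$ be the event that the algorithm is not stopped and $Z\le z^*$. Then
$$
P_1(Z\le z^*)\ge P_0(E)-0.071\ge P_0(Z\le z^*)-0.081. \tag{15}
$$

**Conclusion.** On both streams, $\operatorname{Var}N_g\le2N$. Also $\alpha\gamma N/4\ge2\varepsilon N\ge20\sqrt N$. By Chebyshev's inequality, each of the following fails with probability at most $0.005$:
$$
N_g\ge N(1+3\alpha\gamma/4)\ \text{ under }P_1,\qquad N_g\le N(1+\alpha\gamma/4)\ \text{ under }P_0 .
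$$
On the first event, $Z\le z^*$ implies $Z/N_g\le(1-\alpha)(1-\alpha\gamma/8)$, so $\widehat{\mathrm{MSE}}\ge\alpha+\varepsilon$. On the second, $Z>z^*$ implies $Z/N_g\ge(1-\alpha)(1+\alpha\gamma/8)$, so $\widehat{\mathrm{MSE}}\le\alpha-\varepsilon$. Together with (15), this proves (1).

Now suppose $\mu\le\varepsilon/10$. By Chebyshev's inequality, the number of rounds of score $1$ exceeds $(1-\alpha)N+\varepsilon N$ with probability at most $0.01$. In the stopped run, the expected number of rounds of score $0$ with $Z_t=1$ is at most $\mu T\pi\le\varepsilon N/5$. This number exceeds $3\varepsilon N$ with probability at most $1/15$. Hence $P_0(E)\ge1-0.01-0.01-1/15>0.91$. The first inequality in (15) gives
$$
P_1(\widehat{\mathrm{MSE}}\ge\alpha+\varepsilon)\ge0.91-0.071-0.005>0.8 .\qquad\blacksquare
$$

### A.3 Proof of Theorem 4.1

We bound the error in the estimated denominator and then telescope the update. If $\Phi^2>1/2$, then $\Delta>1$ and there is nothing to prove. So assume $\Phi^2\le1/2$.

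*Claim 1.* We have $q(0)=1$, $\|q\|_2\le\Phi\sqrt{2n}$, and $|Hq(u)|\le\sqrt2\,\Phi$ for $u\ge1$.

*Proof of Claim 1.* Write $q=\sum_{j\le r}a_jQ_j^r$. Since $\omega_j=1$ for $j>r$ and $\sum_jp_j^K\omega_j=\Phi^2$, we have $\sum_ja_j=1$. So $q(0)=Hq(0)=1$. By (3),
$$
a_j\Bigl(\frac1{p_j^K}+\frac1{np_j^r}\Bigr)=\frac1{1-\Phi^2}.
$$
Multiply by $a_j$ and sum. By (4) and (6), $\|Hq\|_2^2+\|q\|_2^2/n=1/(1-\Phi^2)$. Removing the term $Hq(0)^2=1$ leaves
$$
\sum_{u\ge1}Hq(u)^2+\frac{\|q\|_2^2}n=\frac{\Phi^2}{1-\Phi^2}\le2\Phi^2.\qquad\diamond
$$

*Claim 2.* With probability at least $1-2\delta/3$,
$$
\max_{v\le T}\Bigl|\sum_{t\le v}(\widehat G_t-G_t)\Bigr|\le N_g\Delta. \tag{16}
$$

*Proof of Claim 2.* The $\widehat G_t$ are independent, because the sets are fixed and the audits do not depend on the history. If $G_t=0$, then $\widehat G_t=0$. If $G_t=1$, then $\mathbb E\widehat G_t=1-Hq(|S_t|)$. The total bias is thus at most $\sqrt2\,\Phi N_g$.

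Put $M=\Phi\sqrt{2n}$. Then $|1-q(k)|=|q(0)-q(k)|\le\sqrt2M$. So the centered variables are bounded by $B=3M/\mu$, and their total variance is at most $W=2M^2N_g/\mu$. Freedman's inequality [16] says that some partial sum exceeds $x$ in absolute value with probability at most $2\exp\bigl(-x^2/(2W+2Bx/3)\bigr)$. Take
$$
x=\sqrt{2W\zeta}+\tfrac23B\zeta=2M\sqrt{N_g\zeta/\mu}+2M\zeta/\mu
$$
and add the bias. $\diamond$

Assume (16), and note that
$$
N_g(\widehat{\mathrm{MSE}}-\alpha)=\sum_{t\le T}\bigl[(1-\alpha)G_t-Z_t\bigr]. \tag{17}
$$

For the upper bound, let $v\le T+1$ be the last index with $\lambda_v\ge0$. The update gives
$$
\sum_{t<v}\bigl[(1-\alpha)\widehat G_t-Z_t\bigr]=(\lambda_1-\lambda_v)/\eta\le1/\eta .
$$
So the rounds before $v$ contribute at most $1/\eta+N_g\Delta$ to (17). Round $v$, if it exists, contributes at most $1$. On later rounds $\lambda_t<0$, so $Z_t=\overline Z_t$, and they contribute at most $D$.

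For the lower bound, let $v\le T+1$ be the last index with $\lambda_v\le1$. In the same way, the rounds up to $v$ contribute at least $-1/\eta-N_g\Delta-1$. On later rounds only audits occur, so
$$
Z_t-(1-\alpha)G_t\le(e_t-\mu)G_t .
$$
Apply Hoeffding's maximal inequality backward from time $T$. With probability at least $1-\delta/3$, every suffix sum of the right-hand side is at most $\sqrt{N_g\zeta/2}$. This is at most $N_g\Delta$, because $\Phi\sqrt n\ge1/\sqrt2$. A union bound finishes the proof. $\blacksquare$

### A.4 Proof of Proposition 4.2

For $C_0$ large, each high-probability statement below holds with probability at least $0.999$. The constants $C$ in the second paragraph do not depend on $C_0$.

On either stream, $N/2\le N_g\le3N$ with high probability. On a beneficial round, $(1-\alpha)-\overline Z_t\le\mathbf 1\{S_t\ne[K]\}-\alpha$. Given which rounds are beneficial, these upper bounds are i.i.d., lie in an interval of length $1$, and have mean at most $-2\alpha/3$. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give $\Pr(D>d)\le e^{-16\alpha d/3}$. Condition on the sets and apply Theorem 4.1. Since $1/N\le\Phi$, the error bound follows.

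For the budget, work under $P_0$. The variables $s_t-(1-\alpha)G_t$ are independent and centered, with total variance at most $N$. By Kolmogorov's inequality, (16) and $\sqrt N\le\sqrt2\,\Phi N$, with high probability every interval sum of $s_t-(1-\alpha)\widehat G_t$ is at least $-C\Phi N$. We have $Z_t\ge s_t$ whenever $\lambda_t\le1$, and $Z_t\ge s_t-1$ always. So, since the last time it was at least $1$, the threshold has fallen by at most $\eta(1+C\Phi N)<1$.

The threshold therefore stays positive, and rounds of score $0$ receive support only through audits. With high probability there are at most $2\mu T$ audits. $\blacksquare$

### A.5 Proofs of Theorem 5.1 and Corollary 5.2

For $0\le J\le r+1\le K$, we have
$$
\frac{(w_J^K)^2}{w_J^K+nw_J^r}\ \le\ \Phi(n)^2\ \le\ w_J^K+\frac1n\sum_{j<J}p_j^K\,\frac{w_j^K}{w_j^r}. \tag{18}
$$
The left inequality is Cauchy–Schwarz applied to the terms $j\ge J$. The right one uses $p_j^K/p_j^r\le w_j^K/w_j^r$.

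Let $d=\min\{r,\log n\}$, so that $\Lambda=rd/K$. For the lower bound, take $J=\min\{r+1,\lceil\sqrt{2r\log n}\rceil\}$. Then $nw_J^r\le1$ by (10), and $J^2\le4rd+2$. Hence
$$
\Phi^2\ge\tfrac12e^{-4J^2/K}\ge\tfrac12e^{-16\Lambda-8}.
$$
For the upper bound, take $J=\lfloor\sqrt{rd}/2\rfloor+1$. By (10) and (18),
$$
\Phi^2\le e^{-\Lambda/8}+e^{d/2}/n\le2e^{-\Lambda/8}.
$$
This proves Theorem 5.1.

Under the hypotheses of the corollary, $\Lambda\le1$ for all $1\le n\le N$. So the quantity $\varepsilon$ of Theorem 3.1 is at least some $\varepsilon_0\in(0,1)$ depending only on $\alpha$, for every $\mu\in[1/N,1]$. Take $\mu=\varepsilon_0/10$ and $N\ge100/\varepsilon_0^2$. By (2), an algorithm with $P_1(\widehat{\mathrm{MSE}}\le\alpha+\varepsilon_0/2)\ge1/2$ cannot have exploration budget $\mu$. Its expected support rate on $P_0$ is therefore at least $\mu/100$. Take $c_\alpha=\varepsilon_0/1000$. $\blacksquare$

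### A.6 Proof of Theorem 5.3

**The thresholds.** Let $\beta_\rho(x)=\psi(x)-\ell(x)=2\psi(x)-\rho\psi(x/\rho)$. Its derivative is $4\operatorname{artanh}x-2\operatorname{artanh}(x/\rho)$. Since $\tanh(2\operatorname{artanh}x)=2x/(1+x^2)$, the derivative has the sign of $2\rho-1-x^2$ on $(0,\rho)$.

Thus $\beta_\rho$ starts at $0$ and is strictly decreasing if $\rho\le1/2$. Otherwise it strictly increases and then strictly decreases. So $\xi=0$ exactly when $\rho\le1/2$. Also $\xi=\rho$ exactly when $\beta_\rho(\rho)=2\psi(\rho)-2\rho\log2\ge0$. As $\psi(\rho)/\rho$ increases strictly from $0$ to $2\log2$, this means $\rho\ge\rho^\star$.

By Stirling's formula, $w_j^m$ is within a constant factor of $e^{-m\psi(j/m)}$ when $j/m$ is bounded away from $1$. Uniformly over all $j\le m$, we also have $p_j^m=\exp\bigl(-m\psi(j/m)+O(\log(m+1))\bigr)$.

**Part (i).** Here constants may depend on $\rho$ and $\tau$. Choose $x<\xi$ with $\psi(x)>\tau$. Then $\beta_\rho(x)>0$, so we can choose $\rho'\in(x,\rho)$ with $\beta_{\rho'}(x)>0$. By the shape just described, $\rho'>1/2$ and $\beta_{\rho'}$ is positive on $(0,x]$. Near zero, $\beta_{\rho'}(z)\sim(2-1/\rho')z^2$. Hence $\beta_{\rho'}(z)\ge cz^2$ on $[0,x]$.

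For large $K$ we have $r/K\ge\rho'$, and $\beta_\rho(z)$ increases with $\rho$. So for $j\le J=\lfloor xK\rfloor$,
$$
p_j^K\frac{w_j^K}{w_j^r}\le\frac{2j+1}K\cdot\frac{(w_j^K)^2}{w_j^r}\le C\,\frac{2j+1}K\,e^{-cj^2/K}. \tag{19}
$$
The right side has a bounded sum over $j$, and $w_J^K\le1/n$ for large $K$. By (18), $\Phi^2\le C/n$. The reverse bound is $\Phi^2\ge1/(1+n)$.

**Part (ii).** The terms of $\Phi^2$ with $j>r$ sum to $w_{r+1}^K$. A term with $j\le r$ is within a factor $2$ of $\min\{p_j^K,(p_j^K)^2/(np_j^r)\}$. Therefore
$$
-\frac1K\log\Phi^2\ \longrightarrow\ \min\Bigl\{\psi(\rho),\ \min_{0\le x\le\rho}\max\{\psi(x),\,\tau+\beta_\rho(x)\}\Bigr\}.
$$
For $x>x_\tau$, the inner maximum is $\psi(x)>\psi(x_\tau)$. For $x\le x_\tau$ it is $\tau+\beta_\rho(x)$, which is smallest at an endpoint. Its value at $0$ is $\tau$. Its value at $x_\tau$ is at least $\psi(x_\tau)$, with equality if $x_\tau<\rho$. The limit is thus $\min\{\tau,\psi(x_\tau)\}$.

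Suppose $\tau>\psi(\xi)$. If $x_\tau\le\xi$, then $\psi(x_\tau)\le\psi(\xi)<\tau$. If $x_\tau>\xi$, then $\psi(x_\tau)<\ell(x_\tau)\le\tau$. In both cases the limit is $\psi(x_\tau)<\tau$.

**Part (iii).** Put $a=\rho/(1-\rho)\le1$ and $J=\lceil\sqrt{aK\log n}\rceil=o(K)$. By (9), $w_j^m=\exp(-(1+o(1))j^2/m)$ uniformly for $j\le J$ and $m\in\{r,K\}$. Hence $w_J^K$ and $nw_J^r$ are both $n^{-a+o(1)}$, and so is the left side of (18).

Since $\rho\le1/2$, we have $(w_j^K)^2/w_j^r\le n^{1-a+o(1)}$ for $j\le J$. By the first inequality in (19), the right side of (18) is at most $(1+J^2/K)\,n^{-a+o(1)}=n^{-a+o(1)}$. $\blacksquare$
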